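# Value Function Approximation from One Trajectory in Gaussian RKHSs: A Lie-Rank Dichotomy for Analytic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous-time kernel framework of Ohnishi, Yukawa, Johansson and Sugiyama returns a value function on the whole state space from costs observed along trajectories. We determine how accurate this extrapolation can be. We consider a known real-analytic system on a compact subset of $\mathbb R^d$ with invariant interior, a positive discount, and a value function in the unit ball of the Gaussian reproducing kernel Hilbert space. The data are $n$ costs, with independent Gaussian noise, observed on one episode of fixed duration.

Let $k$ be the rank, at the initial state, of the Lie algebra generated by the drift and the noise. If $k<d$, every estimator has worst-case error at least $\exp(-C(\log n)^{k/d}\log\log n)$. In particular, no deterministic system of dimension at least two admits a polynomial rate. For each $1\le k<d$, we construct a system that attains the exponent $k/d$. If $k=d$, the minimax error is $n^{-1/2}\exp(\Theta(\log n/\log\log n))$, however short the episode. The bounds hold almost surely for large $n$, with constants that depend on the path.

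## 1 Introduction

Reinforcement learning for physical systems is naturally posed in continuous time (CT), where the value function (VF) solves a differential equation and has to be approximated [2]. Ohnishi et al. [1] place the VF in a reproducing kernel Hilbert space (RKHS) and transport this space through the generator of the system. VF approximation then becomes supervised learning of the immediate cost. Their Gaussian process version is called CTGP.

The estimate is defined at every state, including states that were never visited. The samples, however, come from a few episodes, and the trace of an episode can be a very thin set. Functions in a Gaussian RKHS are entire, so extrapolation from a thin set is conceivable. Its stability under noise is not analyzed in [1]. The later single-trajectory guarantees of Mou [4] require uniform ellipticity and a trajectory long enough to mix.

In this paper, we fix the duration of the episode and let the sampling interval tend to zero, which is the regime that motivates the CT formulation. For analytic systems with a positive discount, we prove a lower bound for all estimators and construct systems for which its exponent is exact. We also show that the obstruction disappears precisely under Hörmander's rank condition. Table 1 summarizes the results.

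**Table 1.** Minimax error from one episode, in the setting of Section 2.

| Lie rank | Systems | Error |
|---|---|---|
| $k<d$ | all | at least $\exp(-C(\log n)^{k/d}\log\log n)$ |
| $1\le k<d$ | constructed here | $\exp(-(\log n)^{k/d+o(1)})$ |
| $k=d$ | all | $n^{-1/2}\exp(\Theta(\log n/\log\log n))$ |

## 2 Problem setting

We write $\|f\|_E=\sup_E|f|$, and $|Z|$ for Lebesgue measure. Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters and, in almost-sure statements, on the path.

Fix a policy, and write the closed-loop system as
$$dx=h(x)\,dt+\eta(x)\,dw,\qquad x(0)=x_0\in\operatorname{int}(\mathcal X).$$

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact. A solution starting in $\operatorname{int}(\mathcal X)$ almost surely remains there for all time.

**Assumption 2.** The coefficients $h,\eta$ are real analytic on a connected open neighborhood of $\mathcal X$.

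After changing the coefficients away from $\mathcal X$, we may take them smooth and compactly supported on $\mathbb R^d$. Let $Y_1,\dots,Y_{n_w}$ be the columns of $\eta$, and let $Y_0$ be the Stratonovich drift. The generator is $\mathcal L=Y_0+\frac12\sum_{i\ge1}Y_i^2$. Let $\mathrm{Lie}(x)$ be the span at $x$ of $Y_0,\dots,Y_{n_w}$ and all their iterated brackets, and put
$$k:=\dim\mathrm{Lie}(x_0).$$
The drift itself is included in the span. A deterministic system has $k\le1$.

Let $\mathcal H$ be the RKHS of $\kappa^V(x,y)=e^{-|x-y|^2/2}$. Other bandwidths reduce to this one by rescaling. Fix a discount $\beta>0$ and, following [1], put $U=\beta-\mathcal L$. By Dynkin's formula, each smooth $V$ is the VF of the cost $UV$:
$$V(x)=E_x\int_0^\infty e^{-\beta t}\,UV(x(t))\,dt,\qquad\text{so}\qquad \|V\|_{\operatorname{int}(\mathcal X)}\le\beta^{-1}\|UV\|_{\mathcal X}.\tag{1}$$

Fix $T>0$ and $\mu>0$. The learner knows the model and the path, and observes
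$$r_i=UV(x_i)+\epsilon_i,\qquad x_i=x(iT/n),\quad i=1,\dots,n.$$
The errors $\epsilon_i\sim\mathcal N(0,\mu^2)$ are independent of each other and of the path. We study the minimax error
$$\mathcal E_n:=\inf_{\hat V}\ \sup_{\|V\|_{\mathcal H}\le1}\ \sup_{x\in\mathcal X}\ E\big[\,|\hat V(x)-V(x)|^2\mid\text{path}\,\big]^{1/2}.$$

## 3 From VF approximation to propagation of smallness

Let $K_i\in\mathcal H$ represent the functional $V\mapsto UV(x_i)$. Put $G=(\langle K_i,K_j\rangle_{\mathcal H})_{i,j}$ and $K_*=(K_i(x))_i$. The CTGP mean and variance of [1] are
$$K_*^{\mathsf T}(G+\mu^2I)^{-1}r,\qquad s_n(x)^2=1-K_*^{\mathsf T}(G+\mu^2I)^{-1}K_*.$$
Write $\|f\|_n^2=n^{-1}\sum_i|f(x_i)|^2$. Call $V$ *hidden* if
$$\|V\|_{\mathcal H}^2+n\mu^{-2}\|UV\|_n^2\le1.$$
The next lemma is the standard duality of optimal recovery. It holds for any sample locations.

**Lemma 1.** *The worst-case root mean square error of the CTGP mean at $x$ equals $s_n(x)=\max\{|V(x)|:V\text{ hidden}\}$. With $S_n:=\|s_n\|_{\mathcal X}$, we have $S_n/3\le\mathcal E_n\le S_n$.*

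*Proof.* The estimator $\sum_i a_ir_i$ has worst-case mean square error $\|\kappa^V(\cdot,x)-\sum_ia_iK_i\|_{\mathcal H}^2+\mu^2|a|^2$. The CTGP weights minimize this expression, with value $s_n(x)^2$.

Thus $s_n(x)$ is the distance in $\mathcal H\oplus\mathbb R^n$ from $(\kappa^V(\cdot,x),0)$ to the span of the vectors $(K_i,\mu e_i)$. The orthogonal complement of this span consists of the pairs $(V,-\mu^{-1}(UV(x_i))_i)$. This gives the formula for $s_n(x)$.

If $V$ is hidden, the mean data vectors under $V$ and $-V$ are at distance at most $2\mu$. Every test between the two errs with probability at least $P(\mathcal N(0,1)>1)>1/9$ under one of them. Hence $\mathcal E_n\ge|V(x)|/3$. ∎

CTGP is therefore minimax up to a factor of three, and it remains to find the largest hidden function. We proceed in three steps.

1. If $k<d$, cover the path by $k$-dimensional analytic patches, and find a large hidden function by counting dimensions.
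2. Construct a patch on which this count is nearly exact.
3. If $k=d$, prove that a holomorphic function that is small on the samples is small on $\mathcal X$.

## 4 Theoretical analyses

**Theorem 1.** *Under Assumptions 1 and 2, the following hold almost surely for all sufficiently large $n$.*

*(a) If $k<d$, then*
$$\mathcal E_n\ge\exp\big(-C(\log n)^{k/d}\log\log n\big).$$

*(b) If $k=d$, then*
$$n^{-1/2}\exp\Big(\frac{c\log n}{\log\log n}\Big)\le\mathcal E_n\le S_n\le n^{-1/2}\exp\Big(\frac{C\log n}{\log\log n}\Big).$$

*In particular, a polynomial rate is possible if and only if $k=d$.*

*Proof.* See Appendix C. ∎

For some systems with $k<d$, the error does not even tend to zero. This happens, for example, when $x_0$ is an equilibrium. Nevertheless, the exponent in (a) cannot be improved.

**Theorem 2.** *For every $1\le k<d$, there is a system of rank $k$ satisfying Assumptions 1 and 2 such that, for all $\beta,T,\mu>0$, almost surely for all sufficiently large $n$,*
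$$\mathcal E_n\le S_n\le\exp\Big(-c\,\frac{(\log n)^{k/d}}{(\log\log n)^2}\Big).$$
*For $k=1$, the system can be chosen deterministic.*

*Proof.* See Appendix D. ∎

Both upper bounds use the following property of diffusion paths. Its exceptional event does not depend on $f$, which is needed because hidden functions depend on the path.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and that $k=d$. Let $\Omega\subset\mathbb C^d$ be a bounded pseudoconvex domain containing $\mathcal X$. There is $b>0$ such that, almost surely, there are $\theta>0$, $C$ and $n_0$ with*
$$\|f\|_{\mathcal X}\le C\|f\|_n^{\theta}+e^{-n^b}$$
*for all $n\ge n_0$ and all holomorphic $f$ on $\Omega$ satisfying $|f|\le1$.*

*Proof.* See Appendix B. ∎

**Special case: a chain of integrators.** On $\mathcal X=[-1,1]^d$ with $d\ge2$, consider
$$dx^i=\big(1-(x^i)^2\big)x^{i+1}dt\quad(i<d),\qquad dx^d=\varepsilon\big(1-(x^d)^2\big)dw.$$
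In the coordinates $y^i=\operatorname{artanh}x^i$, the drift is bounded and the noise is additive, so the interior is invariant. If $\varepsilon\ne0$, successive brackets with the drift give a triangular basis, so $k=d$. One scalar noise of any strength therefore yields the error $n^{-1/2+o(1)}$ on the whole cube. If $\varepsilon=0$, no estimator has a polynomial rate.

## 5 Relations to existing works

First, the operator $U$, the representers $K_i$ and CTGP are due to [1]. Duan, Wang and Wainwright [3] prove minimax bounds for kernel policy evaluation in discrete time. Hoischen et al. [5] give finite-sample guarantees for CT learning based on an estimated generator.

The closest single-trajectory result that we know is that of Mou [4]. It gives the rate $T^{-1/2}$ from a stationary trajectory, under uniform ellipticity and a Poincaré inequality. That setting is model-free, so neither result contains the other. Here $T$ is fixed, the error is measured also at unvisited states, and the noise may be degenerate. Our condition on the system is necessary as well as sufficient.

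Second, extrapolation of analytic functions from noisy samples on an interval is treated in [6], and inequalities on real sets of positive measure in [8]. Such results do not cover paths of measure zero. The dimension count behind Theorem 1(a) is classical. Coman and Poletsky [7], for instance, obtain sharp polynomial estimates on an exponential curve. Theorem 2 shows that the exponent given by the count is attained in every dimension and codimension, uniformly over an infinite-dimensional RKHS ball.

Lastly, Proposition 1 is a quantitative, sampled form of non-pluripolarity. A smooth non-pluripolar curve was constructed by Diederich and Fornæss [9]. Our proof takes approximate square roots of holomorphic functions by extension from a point, an idea from Demailly's approximation theorem [10]. Białas-Cież and Pierzchała [11] also use extension from a point, to derive Hölder continuity of the Green function from Markov's inequality. We assume no Markov inequality on the path. Instead, we prove a local bound outside a small set of times and sum the exceptional sets over dyadic scales.

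## 6 Applications

**Policy updates.** The greedy update of [1] uses the gradient of the VF. Lemma 1 applies equally to the functional $V\mapsto\partial_jV(x)$. Both Theorem 1(a) and the upper bound in Theorem 1(b) hold for estimating $\partial_jV$ (see Appendix C). The obstruction thus concerns the quantity that determines the next policy.

**Amount of exploration.** Suppose that $\eta=0$ and $d\ge2$. Spread the $n$ samples, at any prescribed times, over $m$ episodes of total duration $T$. Here $m$, $T$ and the initial states may depend on $n$. For fixed $a>0$ and large $n$, an error $\mathcal E_n\le n^{-a}$ requires
$$m+T\ge c\,\frac{(\log n)^{d-1}}{(\log\log n)^d},\tag{2}$$
with $c$ independent of the episodes (see Appendix C).

**Smooth closed loops.** Analyticity cannot be replaced by smoothness in Theorem 1(b). Take $\mathcal X=[1,4]$, $\eta=0$, $x_0=3$ and $T\le5/(2\beta)$. Let $h$ be smooth, equal to $-\beta/x$ on $[2,3]$, and zero near the endpoints of $\mathcal X$. Then $k=d=1$, and the path stays in $[2,3]$. The function $V=e^{-x^2/2}$ has unit norm and satisfies $UV=0$ there. Hence $S_n\ge e^{-1/2}$ for all $n$.

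## 7 Conclusion and future work

For known analytic systems with a positive discount, the Lie rank decides whether one episode determines a VF in the Gaussian RKHS at a polynomial rate. Below full rank, the best possible error is $\exp(-(\log n)^{k/d+o(1)})$ for $k\ge1$. At full rank, it is $n^{-1/2+o(1)}$.

Two questions remain. Theorems 1(a) and 2 differ by a power of $\log\log n$ in the exponent. Also, we have not estimated how the random constants deteriorate as the process noise or the duration tends to zero.

## Appendix A. Tools

Put $g(z)=\exp(-\frac12\sum_j(z^j)^2)$. The functions $g(z)z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ [15]. The Cauchy–Schwarz inequality gives the first fact.

**Fact A.1.** If $\|V\|_{\mathcal H}\le1$, then $V$ is entire and $|V(z)|\le e^{|z|^2}$. If $gP$ is its expansion truncated at degree $N\ge1$, then $|V-gP|\le C^N/\sqrt{N!}$ on each fixed bounded subset of $\mathbb C^d$.

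**Fact A.2** (Bernstein's inequality). Fix a real cube $I$. If $\deg P\le N$ and $N\ge1$, the absolute values of the coefficients of $P$ sum to at most $C^N\|P\|_I$. Consequently $|P|\le C^N\|P\|_I$ on each fixed bounded set, and $\|gP\|_{\mathcal H}\le C^N\sqrt{N!}\,\|P\|_I$.

**Fact A.3.** Let a domain $W\subset\mathbb C^d$ contain a real cube $I$ and a compact set $E$. There is $\theta>0$ such that $\|f\|_E\le\|f\|_I^\theta$ for all holomorphic $f$ on $W$ with $|f|\le1$. This follows from the two-constants theorem in each variable and a chain of three-circles inequalities.

**Theorem A.4** (Ohsawa–Takegoshi [12], extension from a point). *For a bounded pseudoconvex domain $\Omega$, there is $C_\Omega$ with the following property. If $\varphi$ is plurisubharmonic and $\varphi(z_0)>-\infty$, then some holomorphic $u$ satisfies $|u(z_0)|^2=e^{\varphi(z_0)}$ and $\int_\Omega|u|^2e^{-\varphi}\le C_\Omega$.*

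**Theorem A.5** (Hörmander [13]). *Suppose that $\mathrm{Lie}(x)=\mathbb R^d$ on the closure of a bounded open set $W$. There is $\varepsilon>0$ such that, for real $s,\gamma$ and every distribution $u$, $(\gamma-\mathcal L)u\in H^s_{\rm loc}(W)$ implies $u\in H^{s+\varepsilon}_{\rm loc}(W)$.*

**Theorem A.6** (Carleson, Beurling; see [14, Chapter VII]). *Let $\Lambda$ be a hyperbolically separated sequence in the unit disc such that $\sum_{a\in\Lambda}(1-|a|)\delta_a$ is a Carleson measure. Its Blaschke product $B$ satisfies $(1-|a|)|B'(a)|\ge c$ on $\Lambda$. Moreover, there are holomorphic functions $f_a$ with $f_a(a')=\mathbf 1_{a=a'}$ on $\Lambda$ and $\sum_a|f_a|\le C$ on the disc.*

## Appendix B. Proof of Proposition 1

Choose a closed cube $I\subset\operatorname{int}(\mathcal X)$ with center $x_0$ and diameter $\ell$. Take it so small that the rank is $d$ near $I$, and that $\Omega$ contains the closed polydisc of radius $6\ell$ about $x_0$. For Borel $Z\subset I$, define
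$$\nu(Z)=\int_0^T\mathbf 1_Z(x(t))\,dt.$$
Continuity of the path gives $\nu(I)>0$.

Enlarge $C_\Omega$ so that it exceeds the volume of $\Omega$. For $N\ge1$, let
$$\mathcal F_N=\Big\{f\text{ holomorphic on }\Omega:\ \int_\Omega|f|\le C_\Omega,\ \ \|f\|_{\mathcal X}\ge e^{-N}\Big\}.$$
These functions are uniformly bounded on compact subsets of $\Omega$. The constants $c,C$ in the next three lemmas and their proofs are deterministic.

**Lemma B.1.** *There is $a>0$ such that $P(\nu(Z)>t)\le2\exp(-ct|Z|^{-a})$ for all Borel $Z\subset I$ and $t>0$.*

*Proof.* Let $P_t$ be the transition semigroup. For $0\le\psi\in C_c^\infty$, the function $P_t\psi$ is smooth with support in a fixed compact set, and
$$\frac d{dt}\int P_t\psi=\int(\mathcal L^*1)P_t\psi\le C\int P_t\psi.$$
Jensen's inequality then gives $\|P_t\|_{L^2\to L^2}\le e^{Ct}$. For large $\gamma$, the resolvent $R_\gamma=\int_0^\infty e^{-\gamma t}P_t\,dt$ is therefore bounded on $L^2$. It satisfies $(\gamma-\mathcal L)R_\gamma\psi=\psi$ in distributions.

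By Theorem A.5 and Sobolev embedding, some power $R_\gamma^m$ maps $L^2$ to functions that are continuous near $I$. By the closed graph theorem,
$$\int_0^\infty t^{m-1}e^{-\gamma t}P_t\psi(x)\,dt\le C\|\psi\|_{L^2}\qquad(x\in I,\ \psi\in C_c).$$
The left side is the integral of $\psi$ against a positive measure, which thus has an $L^2$ density. Hence the bound holds for $\psi=\mathbf 1_Z$. For every $\tau>0$, it follows that
$$\sup_{x\in I}E_x\nu(Z)\le\tau+C\tau^{1-m}|Z|^{1/2}.$$
Optimizing in $\tau$ bounds this by $\rho:=C|Z|^{a}$, where $a=1/(2m)$.

We finish with Khasminskii's argument. Ordering the times and using the Markov property gives $E\nu(Z)^p\le p!\,\rho^p$. Hence $Ee^{\nu(Z)/(2\rho)}\le2$. ∎

The next lemma is a standard Remez-type estimate (cf. [8]).

**Lemma B.2.** *Every $f\in\mathcal F_N$ satisfies $\int_I|f|^{-c/N}dx\le C$.*

*Proof.* Fact A.3, on a relatively compact subdomain of $\Omega$, gives $y\in I$ with $|f(y)|\ge e^{-CN}$. For a real unit vector $v$, the function $F(\zeta)=f(y+\zeta v)$ is bounded by $C$ on $|\zeta|\le4\ell$. By Jensen's formula, it has $m\le CN$ zeros $\zeta_i$ in $|\zeta|<2\ell$. Dividing by their Blaschke product and applying Harnack's inequality gives
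$$|F(\zeta)|\ge e^{-CN}\prod_{i=1}^m\frac{|\zeta-\zeta_i|}{3\ell}\qquad(|\zeta|\le\ell).$$
Choose $c$ so that $cm/N\le1/2$. Hölder's inequality gives $\int_0^\ell|F|^{-c/N}\le C$. Now integrate in polar coordinates about $y$. ∎

Fix $A$ with $a(A-2d-5)\ge2d+4$. Call $x\in I$ *$N$-regular for $f$* if $|f(x)|\ge e^{-N^2}$ and
$$|f(z)-f(x)|\le\tfrac12|f(x)|\qquad\text{for all }z\in\mathbb C^d\text{ with }|z-x|\le N^{-A}.$$

**Lemma B.3.** *Almost surely, for all large integers $N$ and all $f\in\mathcal F_N$, the points that are not $N$-regular for $f$ have $\nu$-measure at most $1/N$.*

*Proof.* Truncate the Taylor series at $x_0$ at degree $D\le CN^2$, and round its coefficients. This gives a deterministic family $\mathcal P_N$ of at most $\exp(CN^{2d+2})$ polynomials that approximates each $f\in\mathcal F_N$ within $e^{-2N^2}$ on the polydisc of radius $2\ell$. Keep only the polynomials that approximate some such $f$.

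Put $\sigma=N^{A-1}$. For $P\in\mathcal P_N$, let $Z_P$ be the set of $x\in I$ at which
$$|P(x)|<2e^{-N^2}\qquad\text{or}\qquad|\partial_j\partial^\alpha P(x)|>\sigma|\partial^\alpha P(x)|\ \text{ for some }j,\alpha.$$
By Lemma B.2, the first condition holds on a set of measure at most $Ce^{-cN}$. For a univariate polynomial $q$ of degree at most $D$, the inequality $|q'|>\sigma|q|$ can hold only within $D/\sigma$ of a root. It therefore holds on a real set of length at most $2D^2/\sigma$. Fubini's theorem and a sum over $j,\alpha$ give
$$|Z_P|\le Ce^{-cN}+CD^{d+2}/\sigma\le CN^{2d+5-A}.$$
By Lemma B.1, the event $\nu(Z_P)>1/N$ has probability at most $2\exp(-cN^{2d+3})$. A union bound and the Borel–Cantelli lemma show that, almost surely for large $N$, $\nu(Z_P)\le1/N$ for every $P\in\mathcal P_N$.

If $x\in I\setminus Z_P$, then $|\partial^\alpha P(x)|\le\sigma^{|\alpha|}|P(x)|$ for all $\alpha$. Taylor's formula gives $|P(z)-P(x)|\le(e^{d/N}-1)|P(x)|$ for $|z-x|\le N^{-A}$. For large $N$, the point $x$ is thus $N$-regular for every $f$ that $P$ approximates. ∎

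Fix a path satisfying Lemma B.3. Choose an integer $N_0\ge6/\nu(I)$ beyond the threshold of that lemma, and put $N_j=2^jN_0$. The main step improves the lower bound $e^{-N^2}$ to $e^{-\lambda N}$.

**Lemma B.4.** *There is $\lambda<\infty$ such that $\nu\{|f|<e^{-\lambda N_j}\}\le2/N_0$ for all $j\ge0$ and all $f\in\mathcal F_{N_j}$.*

*Proof.* We show by induction that
$$\nu\{|f|<e^{-\lambda_jN_j}\}\le\sum_{i\le j}\frac1{N_i},\qquad\text{where }\lambda_0=N_0,\quad\lambda_j=\lambda_{j-1}+\frac{C\log N_j}{N_j}.$$
This suffices, because $\lambda=\sup_j\lambda_j$ is finite. The case $j=0$ is Lemma B.3.

Let $j\ge1$ and $f\in\mathcal F_{N_j}$. Choose $z_0\in\mathcal X$ with $|f(z_0)|\ge e^{-N_j}$. Theorem A.4 with $\varphi=\log|f|$ gives a holomorphic $u$ such that
$$|u(z_0)|^2=|f(z_0)|,\qquad\int_\Omega\frac{|u|^2}{|f|}\le C_\Omega.$$
By the Cauchy–Schwarz inequality, $\int|u|\le(\int|u|^2/|f|)^{1/2}(\int|f|)^{1/2}\le C_\Omega$. Hence $u\in\mathcal F_{N_{j-1}}$.

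Suppose that $x$ is $N_j$-regular for $f$. On the complex ball of radius $N_j^{-A}$ about $x$, we have $|f|\le\frac32|f(x)|$. The mean value inequality on this ball gives
$$|u(x)|^2\le CN_j^{2dA}\int_{\text{ball}}|u|^2\le CN_j^{2dA}|f(x)|.$$
If also $|u(x)|\ge e^{-\lambda_{j-1}N_{j-1}}$, then $|f(x)|\ge e^{-\lambda_jN_j}$. Lemma B.3 for $f$ and the induction hypothesis for $u$ bound the measure of the remaining points. ∎

**Conclusion of the proof.** Put $b=1/(4A)$. Let $|f|\le1$ on $\Omega$, and suppose that $m:=\|f\|_{\mathcal X}\ge e^{-n^b}$. Take the least $j$ with $N_j\ge\log(1/m)$. Then $f\in\mathcal F_{N_j}$ and, for large $n$,
$$N_j\le N_0+2\log(1/m)\le3n^b.$$
By Lemmas B.3 and B.4, there is a set of times of measure at least $\nu(I)/2$ at which $x(t)$ is $N_j$-regular and $|f(x(t))|\ge e^{-\lambda N_j}$. This set meets at least $n\nu(I)/(2T)$ sampling intervals.

The path is almost surely $1/3$-Hölder continuous. Within one interval, it moves by at most $Cn^{-1/3}$, which is below $N_j^{-A}$ for large $n$. At the right endpoint of each of these intervals, therefore, $|f(x_i)|\ge\frac12e^{-\lambda N_j}$. We conclude that
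$$\|f\|_n\ge ce^{-\lambda N_j}\ge c\,m^{2\lambda},$$
which proves the proposition with $\theta=1/(2\lambda)$. ∎

## Appendix C. Proof of Theorem 1

Enlarge $\mathcal X$ to a compact connected subset of the neighborhood in Assumption 2. Compact subsets of $\mathbb R^d$ are polynomially convex. Hence there is a bounded pseudoconvex domain $\Omega\supset\mathcal X$ to which $h$ and $\eta$ extend as bounded holomorphic functions. By Fact A.1 and Cauchy's estimates, $\|UV\|_\Omega\le C\|V\|_{\mathcal H}$. Fix also a cube $I\subset\operatorname{int}(\mathcal X)$.

### Proof of (a)

A *patch* is a set $\gamma([-1,1]^k)$, where $\gamma$ maps the polydisc of radius $2$ in $\mathbb C^k$ holomorphically into $\Omega$ and is real at real points. The following is a pathwise form of Nagano's theorem [16].

**Lemma C.1.** *Almost surely, finitely many patches cover $x([0,T])$.*

*Proof.* Increasing sequences of coherent analytic subsheaves of $\mathcal O^d$ stabilize on compact sets [17]. With a partition of unity, this gives elements $Z_1,\dots,Z_q$ of the Lie algebra such that, near $\mathcal X$, every element is a combination of them with smooth coefficients. Let $Z$ be the matrix with these columns. For each $Y$ in the Lie algebra, $[Y,Z]=ZC_Y$ for a smooth matrix $C_Y$.

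Let $J_t$ be the Jacobian of the stochastic flow, and put $M_t=J_t^{-1}Z(x(t))$. The usual bracket formula [18, Section 2.3] gives
$$dM_t=\sum_{i\ge0}M_t\,C_{Y_i}(x(t))\circ dw^i,\qquad dw^0=dt.$$
Thus $M_t$ equals $M_0$ times an invertible matrix, and $\dim\mathrm{Lie}(x(t))=k$ for all $t$. The same computation for an ordinary differential equation shows that the local flows of the $Z_j$ preserve the distribution $\mathrm{Lie}$.

Let $y\in\operatorname{int}(\mathcal X)$ have rank $k$. Relabel so that $Z_1(y),\dots,Z_k(y)$ are independent. With $v$ in a complement of $\mathrm{Lie}(y)$, the map
$$\Psi(s,v)=e^{s^1Z_1}\circ\dots\circ e^{s^kZ_k}(y+v)$$
is an analytic chart near $y$, and $\partial\Psi/\partial s^i\in\mathrm{Lie}(\Psi)$. At every point of rank $k$ in the chart, these vectors span $\mathrm{Lie}$. So all the $Y_i$ annihilate the coordinates $v$ at such points.

By the Stratonovich chain rule and the locality of stochastic integrals, $v(x(t))$ is almost surely constant on every time interval spent in the chart. Countably many charts cover the points of rank $k$. Each time therefore has a neighborhood on which the path lies in one slice $\{v=\text{const}\}$. After shrinking and rescaling in $s$, this part of the path lies in one patch. Compactness of $[0,T]$ finishes the proof. ∎

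Let $\gamma_1,\dots,\gamma_J$ parametrize the patches, and put
$$L=\lceil\log_2n\rceil,\qquad N=\lceil(d!\,JL^k)^{1/d}\rceil.$$
Requiring each $(UV)\circ\gamma_j$ to vanish to order $L$ at the origin imposes at most $JL^k$ real linear conditions on $V$. The functions $gP$ with $\deg P\le N$ form a space of dimension $\binom{N+d}{d}>JL^k$. Hence some $V=gP$ of unit norm satisfies all the conditions.

By the Schwarz lemma, $|UV|\le C2^{-L}\le C/n$ on all the patches. So $V/2$ is hidden for large $n$. Fact A.2 gives $\|V\|_{\mathcal X}\ge C^{-N}/\sqrt{N!}$, and Lemma 1 yields
$$\mathcal E_n\ge\exp\big(-CN\log(N+1)\big),\qquad N\le C\big(J(\log n)^k\big)^{1/d}.\tag{C.1}$$
The constants in (C.1) do not depend on the patches or on $T$. This proves (a). ∎

### Proof of (b)

*Upper bound.* Let $N$ be the least integer with $N!\ge n$, so that $N\sim\log n/\log\log n$. Let $V$ be hidden, and let $gP$ be its truncation at degree $N$. Fact A.1 and Cauchy's estimates give
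$$\|V-gP\|_{\mathcal X}\le C^Nn^{-1/2},\qquad\|U(gP)\|_n\le C^Nn^{-1/2}.\tag{C.2}$$
We may assume that $P\neq0$. By Fact A.2 and (1), respectively,
$$\|U(gP)\|_\Omega\le C^N\|P\|_I,\qquad\|U(gP)\|_{\mathcal X}\ge c\|P\|_I.$$
The normalized function $f=U(gP)/\|U(gP)\|_\Omega$ thus satisfies $\|f\|_{\mathcal X}\ge e^{-CN}$. This exceeds $2e^{-n^b}$ for large $n$, so Proposition 1 gives $\|f\|_n\ge e^{-CN}$. Consequently,
$$\|P\|_I\le e^{CN}\|U(gP)\|_n\le e^{CN}n^{-1/2}.$$
Fact A.2 and (C.2) now give $\|V\|_{\mathcal X}\le e^{CN}n^{-1/2}$.

*Lower bound.* Let $p(x)=x^1-\min_{\mathcal X}x^1+1$. Let $q$ and $q'$ be its maxima on the path and on $\mathcal X$. The path is a compact subset of the interior, so $1\le q<q'$. Put
$$N=\Big\lfloor\frac{\log n}{2\log\log n}\Big\rfloor,\qquad V=g\,(p/q)^N.$$
Then $|UV|\le CN^2$ on the path, and $\|V\|_{\mathcal H}\le C^N\sqrt{N!}\le\sqrt n$ for large $n$. So $cV/(N^2\sqrt n)$ is hidden. Its maximum on $\mathcal X$ is at least $c(q'/q)^N/(N^2\sqrt n)$, and Lemma 1 finishes the proof. ∎

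### Proofs of the statements in Section 6

The upper bound for derivatives follows from the same estimates on $P$ and $V-gP$, together with Cauchy's estimates.

For the lower bound, take $V=gP$ from the proof of (a), and write $\partial_jV=g\tilde P$, where $\tilde P=\partial_jP-x^jP$. The coefficients satisfy
$$p_\alpha=(\alpha_j+2)\,p_{\alpha+2e_j}-\tilde p_{\alpha+e_j}.$$
Downward induction gives $\max|p_\alpha|\le(N+3)^{N+1}\max|\tilde p_\alpha|$. Since $\sum\alpha!\,p_\alpha^2=1$, Fact A.2 yields $\|\partial_jV\|_{\mathcal X}\ge\exp(-CN\log(N+1))$, as required.

To prove (2), note that the solution of $\dot z=h(z)$ from any point of $\mathcal X$ remains in $\Omega$ on a complex time disc of fixed radius. The episodes are therefore covered by $J\le C(m+T)$ one-dimensional patches. If $\mathcal E_n\le n^{-a}$, then (C.1) with $k=1$ forces $N\ge c\log n/\log\log n$. This gives (2). ∎

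## Appendix D. Proof of Theorem 2

We construct a patch whose analytic continuation passes through Chebyshev grids of all dyadic scales, transversally to the plane containing them.

### The patch

For $j\ge1$, put
$$Q_j=\lceil2^j/j^2\rceil,\qquad\Lambda_j=\{(1-2^{-j})\omega:\omega^{Q_j}=1\},\qquad\Lambda=\{0\}\cup\bigcup_j\Lambda_j.$$
This sequence is hyperbolically separated. The mass that $\sum(1-|a|)\delta_a$ gives to a Carleson box of side $2^{-i}$ is at most
$$\sum_{j\ge i}2^{-j}\big(1+C2^{-i}Q_j\big)\le C2^{-i}.$$
Thus Theorem A.6 applies. Since $\Lambda$ is symmetric under conjugation, we may take $B$ real on the real axis. Also $B'(0)\ne0$.

Let $M_j=\lfloor(Q_j^k/2)^{1/(d-k)}\rfloor$. When $M_j\ge2$, let $\mathcal G_j\subset[-1,1]^{d-k}$ be the product grid with $M_j$ Chebyshev nodes in each coordinate. The set $\Lambda_j^k$ has at least $Q_j^k/2\ge M_j^{d-k}$ orbits under conjugation. So there is a conjugation-invariant surjection $y:\Lambda_j^k\to\mathcal G_j$. Put $y=0$ on the rest of $\Lambda^k$, and define
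$$\psi(z)=\sum_{a\in\Lambda^k}y(a)\prod_{i=1}^kf_{a^i}(z^i).$$
This map is bounded and holomorphic on the unit polydisc, and $\psi(a)=y(a)$. Averaging it with $\overline{\psi(\bar z)}$ preserves these properties and makes it real at real points. Set
$$\Gamma(z)=\big(B(z^1),\dots,B(z^k),\psi(z)\big)\in\mathbb C^d.$$

### The system

For small $r\in(0,1/4)$, the map $(z,v)\mapsto\Gamma(z)+(0,v)$ is a real-analytic diffeomorphism near $[-r,r]^k\times[-1,1]^{d-k}$. Let $\mathcal X$ be the image of this box, and let $x_0=\Gamma(0)$. In these coordinates, define
$$dz^i=\big(r^2-(z^i)^2\big)dw^i\quad(1\le i\le k),\qquad dv=0.$$
For $k=1$, we may instead use $dz=(r^2-z^2)\,dt$. Assumptions 1 and 2 hold, and the rank is $k$.

**Lemma D.1.** *Suppose that $L$ is large, $\|V\|_{\mathcal H}\le1$, and $|V\circ\Gamma|\le e^{-L}$ on $[-r,r]^k$. Then $\|V\|_{\mathcal X}\le\exp(-cL^{k/d}/\log^2L)$.*

*Proof.* The function $F=V\circ\Gamma$ is bounded by $C$ on the unit polydisc. Fact A.3 gives $|F|\le Ce^{-cL}$ on the polydisc of radius $1/2$. The three-circles theorem on complex lines through the origin then gives
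$$|F(z)|\le C\exp(-cL2^{-j})\qquad(|z|_\infty\le1-2^{-j-1}).\tag{D.1}$$
Choose the largest $j$ with $C_0\,2^jM_j\log M_j\le L$, and write $M=M_j$. For a sufficiently large constant $C_0$, the bound (D.1) is at most $M^{-M}$. Since $2^j\asymp M^{(d-k)/k}\log^2M$, we have
$$L\asymp M^{d/k}\log^3M.\tag{D.2}$$

*Step 1: smallness near the grid.* Put $\delta=M^{-d-3}$, and fix $s\in\mathbb C^k$ with $|s|_\infty\le\delta$. For $a\in\Lambda_j$, the function $t\mapsto B(a+2^{-j}t)$ is bounded by one on the unit disc. It vanishes at zero, where its derivative has modulus at least $c$. By Rouché's theorem, it takes every value of modulus at most $\delta$ at some $|t|\le C\delta$.

Hence, for each $a\in\Lambda_j^k$, there is $z$ with $B(z^i)=s^i$ for all $i$ and $|z-a|_\infty\le C\delta2^{-j}$. Cauchy's estimates give $|\psi(z)-y(a)|\le C\delta$. By (D.1), every node of $\mathcal G_j$ therefore lies within $C\delta$ of a complex point $y'$ with $|V(s,y')|\le M^{-M}$.

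*Step 2: smallness on the fiber.* Fix $R\ge2d$ such that $|y|\le R$ for all $(s',y)\in\mathcal X$. Let $P$ be the Taylor polynomial of $V(s,\cdot)$ of total degree below $M$. Fact A.1 and Cauchy's estimates at radius $\sqrt M$ give
$$|V(s,y)-P(y)|\le C^MM^{-M/2}\le M^{-M/3}\qquad(|y|\le R).$$
Write $\|P\|$ for the maximum of $|P|$ on $[-1,1]^{d-k}$. The Lebesgue constant of $\mathcal G_j$ is at most $M^d$, and Markov's inequality gives $\|\partial^\alpha P\|\le M^{2|\alpha|}\|P\|$. Expanding $P$ about each node and using Step 1, we obtain
$$\|P\|\le M^d\Big(2M^{-M/3}+\big(e^{CM^2\delta}-1\big)\|P\|\Big).$$
The coefficient of $\|P\|$ on the right is $O(1/M)$, so $\|P\|\le4M^dM^{-M/3}$. Fact A.2 now yields
$$|V(s,y)|\le M^{-M/4}\qquad(|s|_\infty\le\delta,\ |y|\le R).$$

*Step 3: smallness on $\mathcal X$.* Let $(s,y)\in\mathcal X$, so that $|s|_\infty\le1$. Apply the three-circles theorem to $\zeta\mapsto V(\zeta s,y)$ with radii $\delta$, $1$ and $M^{1/4}$. The inner circle has weight $1/(4d+13)$. On the outer circle, Fact A.1 gives the bound $e^{C\sqrt M}$. Hence $|V(s,y)|\le e^{-cM\log M}$. Finally, (D.2) gives
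$$M\log M\asymp L^{k/d}(\log L)^{1-3k/d}\ge L^{k/d}/\log^2L.\qquad∎$$

### Conclusion of the proof

Let $V$ be hidden, put $F=V\circ\Gamma$, and let $U_0$ be the operator $U$ of the $z$-system on $[-r,r]^k$. Then $U_0F=(UV)\circ\Gamma$ on this cube, so $\|U_0F\|_n\le\mu n^{-1/2}$ along the $z$-path. Moreover, $U_0F$ is holomorphic and uniformly bounded on the polydisc of radius $1/2$.

The $z$-system has full rank in $\mathbb R^k$. Proposition 1 and (1), applied to this system, give $|F|\le n^{-c}$ on the cube for large $n$, uniformly over hidden $V$. Lemma D.1 with $L=c\log n$ and Lemma 1 complete the proof. ∎
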